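# Estimation of the linear part of semi-parametric models under unknown feedback: a reduction to online prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Härdle [J. Multivariate Anal. 97 (2006) 1162–1184] showed that a partially linear single-index time series can be estimated at the root-$n$ rate without undersmoothing and without a root-$n$ pilot. They assumed stationarity, mixing and smooth conditional means of the covariates. We ask what is needed to estimate the linear coefficient when the covariates react to the past by an unknown rule and the nonparametric part ranges over a given bounded class $\mathcal H$. The errors are sub-Gaussian martingale differences. The linear regressors are bounded and keep a nondegenerate variance given the past and the other covariates. The process of the other covariates is unrestricted.

We show that any online regression algorithm with worst-case regret $R$ over $\mathcal H$ yields an estimator whose error is a martingale term of order $n^{-1/2}$ plus a remainder of order $(R+\mathrm{polylog}\,n)/n$. No model for the regressors is used. Conversely, with a binary treatment, bounded errors and one additional linear control, the minimax error tends to zero if and only if $\mathcal H$ is online learnable. Its exponent is $\min(1/2,1/\rho)$, where $\rho$ is the sequential fat-shattering exponent of $\mathcal H$. For a binary treatment and a single-index part with an $s$-Hölder link on a bounded range, $s\le1$, and $p\le n$ covariates of norm at most $n$, the minimax error is $n^{-\min(s,1/2)}+p/n$ up to a logarithmic factor. For links that are only monotone, uniform consistency is impossible. The index itself need not be identified and is not estimated.

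*AMS subject classification:* 62G05; 62G20; 62C20; 62M10

*Keywords:* Adaptive design; Minimax rate; Online regression; Partially linear model; Sequential fat-shattering dimension; Single-index model

## 1. Introduction

A practitioner who fits a semi-parametric model would like to tune the nonparametric part for prediction and still draw root-$n$ conclusions about the parameters. Xia and Härdle [27] proved that this can be done in the partially linear single-index model (PLSIM) of Carroll et al. [4],
$$y_t=\beta_0^TZ_t+g(\theta_0^TX_t)+\varepsilon_t. \tag{1.1}$$
Their minimum average variance estimator (MAVE) allows a bandwidth of the optimal order and a slowly converging starting value, and it applies to time series. The proof uses stationarity, mixing, smooth design densities and smooth conditional means of $Z$ and $X$. This paper determines how much of the conclusion about $\beta_0$ survives without these conditions. We work in the model
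$$y_t=\beta_0^TZ_t+h_0(X_t)+\varepsilon_t,\qquad h_0\in\mathcal H,\quad t=1,\dots,n, \tag{1.2}$$
where $\mathcal H$ is any bounded class of functions. Two features of [27] are retained. The errors are martingale differences, and $Z_t$ has some variation that cannot be predicted from $X_t$ and the past. For independent, identically distributed (i.i.d.) data the second requirement is condition (C6) of [27].

The two applications in [27] show why the question matters. In credit scoring, loan terms may be set by a rule that is refitted to earlier defaults, and the pool of applicants responds to those terms. In studies of pollution and hospital admissions, regulation and behavior may respond to earlier admissions. The analyst seldom knows such feedback rules, and has little reason to think that they produce a stationary sequence.

Existing methods can be compared in three respects: (1) what they assume about the dependence, (2) what they need to know about the conditional mean of $Z_t$, and (3) which classes $\mathcal H$ they allow.

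For independent data, double machine learning [6] allows general learners but needs a rate for estimating $E(Z|X)$. Balancing weights remove that need for sparse linear and Donsker classes [2,14], and Gu et al. [12] sharpen the product-rate condition for black-box models. For nonstationary data, Dong et al. [9] treat (1.1) with integrated regressors. The closest work is that of Lin, Khamaru and Wainwright [17], who study (1.2) under adaptive sampling. They allow exploration to decay, which we do not, but the selection probabilities must be known or consistently estimated. Leiner et al. [16] develop one-step estimators of general functionals under adaptive sampling, and Shen et al. [23] obtain efficiency under a stability condition with i.i.d. contexts. For unknown feedback, Deshpande et al. [8] and Mikusheva and Sølvsten [19] treat linear models, the latter mainly with feedback of finite duration. As discussed in [18], unrestricted adaptivity can inflate the error in one coordinate by the square root of the dimension. Some unpredictable variation in $Z_t$ is therefore a natural requirement.

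We show that, given such variation, the problem is governed by the difficulty of predicting $\mathcal H$ sequentially. Theorem 1 turns any online learner into an estimator whose bias is bounded by the learner's average regret, up to a constant and a truncation term. Theorem 3 is a converse for general classes, and Theorem 4 gives the consequences for (1.1).

## 2. Estimation method and asymptotic results

Let $(\mathcal F_t)$ be a filtration to which the data are adapted, and put
$$\mathcal G_t=\sigma(\mathcal F_{t-1},X_t),\qquad \nu_t=E(Z_t|\mathcal G_t),\qquad S_t=\mathrm{Var}(Z_t|\mathcal G_t).$$
Here $Z_t\in\mathbb R^q$ and $|Z_t|\le1$, while $|\beta_0|$ and the members of $\mathcal H$ are bounded by a known constant $L$. A truncation level $B$ is specified in Section 6. It is a constant for bounded errors and of order $\log n$ for sub-Gaussian errors. We write $[u]$ for $u$ clipped to $[-B,B]$.

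A *learner* sees $x_t$, announces a prediction $m_t\in[-B,B]$, and then receives a label $\ell_t\in[-B,B]$. It has *regret* $R\ge 0$ if, for every sequence of inputs and labels,
$$\sum_{t=1}^n(\ell_t-m_t)^2-\sum_{t=1}^n\{\ell_t-h(x_t)\}^2\le R\qquad\text{for all }h\in\mathcal H. \tag{2.1}$$
We use no other property of the learner.

We first construct a running initial estimator. Let $\mathcal B$ be a minimal $n^{-1/2}$-net of the ball $\{|b|\le L\}$. For each $b\in\mathcal B$, run a copy of the learner with inputs $X_t$ and labels $[y_t-b^TZ_t]$, and call its predictions $m_t(b)$. Let $b_t$ be the average of the points of $\mathcal B$ with weights proportional to
$$\exp\Big\{-\frac1{18B^2}\sum_{i<t}\big([y_i]-b^TZ_i-m_i(b)\big)^2\Big\}. \tag{2.2}$$

**Lemma 1.** *Under (A1)–(A4) of Section 6,*
$$E\sum_{t=1}^n|b_t-\beta_0|^2\le C(R+B^2\log n).$$

This is only a nonparametric rate, but it will suffice.

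The main algorithm uses $2q$ further copies of the learner, indexed by $(j,\pm)$ for $j=1,\dots,q$. It may also use a forecast $\pi_t$ of $Z_t$, computed from the past and $X_t$, with $|\pi_t|\le1$. The forecast matters only in Theorem 2(b) and Theorem 4(c); elsewhere one may take $\pi_t=0$.

Put $\lambda=1/\log n$. For a real number $d$, define a rounded value $\bar d$ and a factor $\omega(d)$ as follows. If $|d|\le1/n$, set $\bar d=0$ and $\omega(d)=1$. Otherwise $\bar d$ has the sign of $d$, its modulus is the smallest number $n^{-1}(1+\lambda)^k\ge|d|$ with $k$ an integer, and $\omega(d)=d/\bar d$. Let $\bar\pi_t$ be $\pi_t$ rounded to the lattice $\lambda\mathbb Z^q$. A *cell* is a possible value of $(\bar d_1,\dots,\bar d_q,\bar\pi)$. Each cell $c$ carries a vector $A(c)\in\mathbb R^q$, initially zero. At time $t$ we do the following.

1. Observe $X_t$ and obtain the predictions $m_{tj}^\pm$. Set
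$$m_{tj}=\tfrac12(m^+_{tj}+m^-_{tj}),\qquad d_{tj}=m^+_{tj}-m^-_{tj}.$$
2. Form the cell $c_t=(\bar d_{t1},\dots,\bar d_{tq},\bar\pi_t)$ and read off $\mu_t=A(c_t)$.
3. Observe $Z_t$, set $w_t=Z_t-\mu_t$, and update
$$A_j(c_t)\leftarrow A_j(c_t)+\lambda\,\omega(d_{tj})\,w_{tj},\qquad j=1,\dots,q. \tag{2.3}$$
4. Observe $y_t$ and give copy $(j,\pm)$ the label $[\,y_t-b_t^TZ_t\pm w_{tj}\,]$.

The estimator $\hat\beta$ solves the linear equations $\Psi(\beta)=0$, where
$$\Psi_j(\beta)=\sum_{t=1}^nw_{tj}(y_t-\beta^TZ_t-m_{tj}). \tag{2.4}$$
If the system is singular, we set $\hat\beta=0$.

The bias of (2.4) is $\sum_t w_{tj}\{h_0(X_t)-m_{tj}\}$. The usual way to make it small is to estimate $\nu_t$ accurately, which is impossible here. Instead, we add the instrument to the labels of one learner and subtract it from the labels of another. The two regret inequalities then bound the bias from opposite sides, apart from the term $\sum_t w_{tj}d_{tj}$. This term is observable, and (2.3) keeps it small. Choosing a forecast so as to cancel an observable sum is the idea of defensive forecasting [26], and averaging within the cells of other forecasts resembles calibeating [10]. Predictable instruments are also the basis of online debiasing [8].

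Write
$$J=\sum_t w_tZ_t^T,\quad V=\sum_t w_tw_t^T,\quad M=\sum_t w_t\varepsilon_t,\quad \Lambda=R+B^2(\log n)^{3q+1}.$$
The sum $M$ is a martingale, and $J(\hat\beta-\beta_0)=\Psi(\beta_0)$ whenever $J$ is nonsingular.

**Theorem 1.** *Suppose that (A1)–(A4) hold: the errors are martingale differences, $Z_t$, $\beta_0$ and $\mathcal H$ are bounded, $E(S_t|\mathcal F_{t-1})\ge\kappa I$, and the learner has regret $R$. Then*
$$E|\Psi(\beta_0)-M|\le C\Lambda. \tag{2.5}$$
*With probability at least $1-C/n$,*
$$\|J^{-1}\|\le\frac2{\kappa n},\qquad J^{-1}VJ^{-T}\le\Big(1+\frac C{\log n}\Big)\Big(\sum_tS_t\Big)^{-1}. \tag{2.6}$$
*Consequently,*
$$E\min(|\hat\beta-\beta_0|,2L)\le C\big(n^{-1/2}+\Lambda/n\big). \tag{2.7}$$
*The constant $C$ depends only on $q$, $L$, $\kappa$ and the moment bound in (A1).*

A statistician who knew the feedback rule could use the instrument $Z_t-\nu_t$. With unit error variance, the resulting sandwich matrix is asymptotically $(\sum S_t)^{-1}$. By (2.6), ours is asymptotically no larger.

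For inference, let
$$\hat\varepsilon_t=y_t-b_t^TZ_t-m_{t1},\qquad \hat\Gamma=\sum_tw_tw_t^T\hat\varepsilon_t^2.$$

**Theorem 2.** *Let the law of the data, the parameters and $\mathcal H$ vary with $n$. Suppose that (A1)–(A4) hold with fixed $q,L,\kappa,c_0$, and that $\Lambda=o(n^{1/2})$.*

*(a) We have $\hat\beta-\beta_0=J^{-1}M+o_P(n^{-1/2})$. For $0<\alpha<1$, the set*
$$\Big\{\beta:\ \Psi(\beta)^T(nI+\hat\Gamma)^{-1}\Psi(\beta)\le\log\det(I+\hat\Gamma/n)+2\log(1/\alpha)\Big\}$$
*has asymptotic coverage at least $1-\alpha$ and diameter $O_P(n^{-1/2})$.*

*(b) Put $\xi_t=Z_t-\nu_t$. Suppose further that $n^{-1}\sum E|\pi_t-\nu_t|^2\to0$, and that $n^{-1}\sum S_t\to S$ and $n^{-1}\sum\xi_t\xi_t^T\varepsilon_t^2\to\Omega$ in probability, for constant matrices $S$ and $\Omega$. Then*
$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,S^{-1}\Omega S^{-1}),$$
*and $J/n\to S$ and $\hat\Gamma/n\to\Omega$ in probability.*

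Since the law may vary with $n$, part (a) holds uniformly over feedback rules. Part (b) requires no rate for $\pi_t$.

## 3. Minimax comparisons

We now show that sequential prediction is also the obstacle to estimating $\beta_0$. Take $q=1$. Let $\mathcal P_n(\mathcal H)$ consist of all laws satisfying (1.2) with $|\beta_0|\le1$ and
$$Z_t\in\{-1,1\},\quad \tfrac14\le P(Z_t=1|\mathcal G_t)\le\tfrac34,\quad E(\varepsilon_t|\mathcal G_t,Z_t)=0,\quad |\varepsilon_t|\le4.$$
The minimax error is
$$\mathcal E_n(\mathcal H)=\inf_{\tilde\beta}\ \sup_{\mathcal P_n(\mathcal H)}E|\tilde\beta-\beta_0|,$$
where the supremum runs over the laws together with their parameters.

Let $\mathcal H$ be a nonempty class of Borel functions from a Polish space $\mathcal X$ into $[-1,1]$. For measurability, assume that it has a countable subclass that is dense in the topology of pointwise convergence. We add one linear control variable $U_t\in[-2,2]$, which may be perfectly predictable, like the day-of-the-week dummies in [27]. The covariate is then $(X_t,U_t)$ and the nuisance class is
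$$\mathcal H^+=\{(x,u)\mapsto h(x)+\gamma u:\ h\in\mathcal H,\ |\gamma|\le1\}.$$

We recall two notions from [21]. A *tree* of depth $D$ assigns to each $\zeta\in\{-1,1\}^D$ points $x_i(\zeta)$, $i\le D$, where $x_i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. It is *$\delta$-shattered* if there are a real-valued tree $v$ and functions $h_\zeta\in\mathcal H$ such that
$$\zeta_i\{h_\zeta(x_i(\zeta))-v_i(\zeta)\}\ge\delta/2\qquad\text{for all }\zeta\text{ and }i.$$
Let $\mathrm{fat}(\delta)$ be the largest depth of such a tree. The class is online learnable exactly when $\mathrm{fat}(\delta)<\infty$ for every $\delta>0$ [21]. With $\zeta$ uniformly distributed, put
$$\mathrm{Rad}_n(\mathcal H)=\sup_{\text{trees}}E\sup_{h\in\mathcal H}\sum_{i=1}^n\zeta_ih(x_i(\zeta)),\qquad \rho=\limsup_{\delta\to0}\frac{\log\{1+\mathrm{fat}(\delta)\}}{\log(1/\delta)}\in[0,\infty].$$
Finally, let $\delta_k=\sup\{\delta:\mathrm{fat}(\delta)\ge k\}$, with $\sup\emptyset=0$.

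**Theorem 3.** *There are universal constants $c,C>0$ such that, for every such class $\mathcal H$ and every $n$,*
$$c\,(n^{-1/2}+\delta_{50n})\le\mathcal E_n(\mathcal H^+)\le C\{n^{-1/2}+\mathrm{Rad}_n(\mathcal H)/n\}. \tag{3.1}$$
*In particular, $\mathcal E_n(\mathcal H^+)\to0$ if and only if $\mathcal H$ is online learnable, and*
$$\limsup_{n\to\infty}\frac{\log\mathcal E_n(\mathcal H^+)}{\log n}=-\min\Big(\frac12,\frac1\rho\Big). \tag{3.2}$$

No convexity or smoothness is assumed. The lower bound comes from two explanations of the same data. In the first, the treatment has no effect, and a confounder is revealed by later covariates. In the second, the treatment is a fair coin with a real effect, and later covariates react to the outcome. A shattered tree prevents the data from deciding whether the revealed variable was fixed before the outcome or after it.

## 4. Partially linear single-index models

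For $0<s\le1$, let $\mathcal H_{s,p}$ be the class of functions $g(\theta^Tx)$ on $\{x\in\mathbb R^p:|x|\le n\}$ with
$$|\theta|=1,\qquad |g|\le1,\qquad |g(u)-g(v)|\le|u-v|^s,$$
and with $g$ constant on each of $(-\infty,-1]$ and $[1,\infty)$. The last condition is no restriction when the index lies in $[-1,1]$. The link may be flat, and $X_t$ may be discrete, deterministic or chosen adaptively.

**Theorem 4.** *(a) For $1\le p\le n$, $n\ge3$ and $s\ne1/2$,*
$$c\Big(n^{-\min(s,1/2)}+\frac pn\Big)\le\mathcal E_n(\mathcal H_{s,p})\le C\Big(n^{-\min(s,1/2)}+\frac{p\log n}n\Big),$$
*where $c$ and $C$ depend only on $s$. For $s=1/2$ the same holds with $n^{-1/2}\log n$ as the first term of the upper bound.*

*(b) Suppose that $s>1/2$, that $p(\log n)^3=o(n^{1/2})$, that the errors are uniformly conditionally sub-Gaussian martingale differences, and that (A2) and (A3) hold. Then there is a learner for $\mathcal H_{s,p}$ with $\Lambda=o(n^{1/2})$, so Theorem 2 applies.*

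*(c) In (b), let $p$ be fixed, let $(X_t,Z_t)$ be i.i.d. from a fixed law with $|X_t|\le1$, and let the errors be i.i.d. $N(0,\sigma^2)$ and independent of the covariates. Put $S=E\,\mathrm{Var}(Z|X)$. If $\pi_t$ is a universally consistent regression estimate, then*
$$n^{1/2}(\hat\beta-\beta_0)\xrightarrow{D}N(0,\sigma^2S^{-1})$$
*along every sequence of parameters $(\beta_0,\theta_0,g)$. At $g=0$ and $|\beta_0|<L$, every regular estimator has asymptotic covariance at least $\sigma^2S^{-1}$.*

*(d) If $\mathcal H$ is the class of nondecreasing functions from $[-1,1]$ to $[-1,1]$, then $\mathcal E_n(\mathcal H)\ge1/4$ for every $n$.*

By (c), the matrix in condition (C6) of [27], which was introduced there for identification, determines the information about $\beta_0$ at a flat link. At a fixed nonflat link, and under the assumptions of [27], MAVE can have a smaller variance than $\hat\beta$. Part (d) contrasts with the i.i.d. case, where a monotone nuisance function permits root-$n$ estimation [15].

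## 5. Conclusion

For the linear coefficient in (1.2), and under (A1)–(A4), we have shown that: (1) a learner tuned only for prediction can be used as it is; (2) no root-$n$ pilot is needed; (3) stationarity, mixing and design densities are unnecessary; and (4) the conditional mean of $Z_t$ need not be known, smooth or estimable. With a binary treatment, the resulting exponent is optimal for every class in Theorem 3, and the rate is optimal up to a logarithm for the PLSIM.

The results have limits. They do not concern $\theta_0$, which our assumptions do not identify. The linear regressors must be bounded, and their conditional variance may not decay. The general lower bound uses one linear control, and we do not claim that $R/n$ is sharp for every class at every $n$. The reduction runs $O(n^{q/2})$ copies of the learner, and the learner used in Theorem 4 has a cost exponential in $p$. Extensions to generalized responses and heterogeneous treatment effects are left for further work.

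## 6. Assumptions and proofs

We take $n\ge3$ and use the following conditions.

**(A1)** $E(\varepsilon_t|\mathcal G_t,Z_t)=0$ and $E(\varepsilon_t^4|\mathcal G_t,Z_t)\le c_0$. A number $B_0\ge0$ is given such that $\sum_{t\le n}E(|\varepsilon_t|-B_0)_+\le1$.

**(A2)** $|Z_t|\le1$, $|\beta_0|\le L$, and $|h|\le L$ for all $h\in\mathcal H$.

**(A3)** $E(S_t|\mathcal F_{t-1})\ge\kappa I$ for all $t$, where $\kappa>0$.

**(A4)** The learner is universally measurable and satisfies (2.1) with $B=B_0+3L+2$, where $B\le n^{1/2}$.

For bounded errors, $B_0$ is the bound. For sub-Gaussian errors, $B_0=\log n$ works for large $n$. The algorithm does not use $\kappa$ or $c_0$. Perfectly predictable regressors violate (A3) and should be placed in $X_t$. If $Z_t$ contains lagged variables, (A3) may hold only with $\mathcal F_{t-k}$ in place of $\mathcal F_{t-1}$, also in the definition of $\mathcal G_t$. Theorem 1 then applies to each of the $k$ subsequences of spacing $k$.

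We use three published results.

**(F1)** [5, Section 3.3] Suppose that each of $N$ experts predicts within $D$ of the label at every step. The exponentially weighted average with parameter $1/(2D^2)$ has cumulative square loss at most that of the best expert plus $2D^2\log N$.

**(F2)** [11, Theorem 2] Suppose that the labels and the members of a class are bounded by $B$, and let $N(u)$ be the sup-norm covering number of the class. For $B/n<\gamma<B$ there is a learner with regret at most
$$CB^2\{1+\log N(\gamma)\}+CBn^{1/2}\int_0^\gamma\{\log N(u)\}^{1/2}\,du.$$

**(F3)** [21] For a class with values in $[-1,1]$ and $0<\delta\le1$,
$$\mathrm{Rad}_n/n\le4\delta+12n^{-1/2}\int_\delta^1\{\mathrm{fat}(u)\log(2en/u)\}^{1/2}\,du.$$

### 6.1. Proof of the main results

The proofs rest on three lemmas, which are established in Section 6.2.

**Lemma 6.1.** *Under (A2) and (A4), for every realization of the data, $|w_{tj}|\le2$ and*
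$$\Big|\sum_tw_{tj}d_{tj}\Big|\le CB(\log n)^{3q+1}, \tag{6.1}$$
$$\Big\|\sum_t(w_t\mu_t^T+\mu_tw_t^T)\Big\|+\Big\|\sum_tw_t\pi_t^T\Big\|\le C\lambda n. \tag{6.2}$$

**Lemma 6.2.** *(i) In the setting of Section 3, for $B\ge3$, there is a learner for $\mathcal H^+$ with regret at most $2(B+3)\{\mathrm{Rad}_n(\mathcal H)+2n^{1/2}\}$.*

*(ii) For $1\le B\le n^{1/2}$, there is a learner for $\mathcal H_{s,p}$ with regret at most $C_sB^2\{p\log n+\phi_s(n)\}$. Here $\phi_s(n)$ equals $n^{1/(2s+1)}$, $n^{1/2}\log n$ or $n^{1-s}$ according as $s>1/2$, $s=1/2$ or $s<1/2$.*

**Lemma 6.3.** *(i) If $\mathcal H$ $\delta$-shatters a tree of depth $50n$, then $\mathcal E_n(\mathcal H^+)\ge3\delta/64$.*

*(ii) Suppose that $0\in\mathcal H$, and that for some tree of depth $n$ there are $h_\zeta\in\mathcal H$ with $h_\zeta(x_i(\zeta))=\delta\zeta_i$ for all $\zeta$ and $i$, where $0<\delta\le1$. Then $\mathcal E_n(\mathcal H)\ge\delta/4$.*

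We first dispose of the clipping. Before clipping, every label has modulus at most $|\varepsilon_t|+3L+2$, so clipping moves it by at most $(|\varepsilon_t|-B_0)_+$. The difference
$$(\ell-f)^2-(\ell-f')^2=(f'-f)(2\ell-f-f')$$
is affine in $\ell$, and all predictions below are bounded by $2B$. Hence (2.1) and (F1) remain true for the unclipped labels if we add to their bounds the quantity
$$K=8B\sum_t(|\varepsilon_t|-B_0)_+,\qquad EK\le8B.$$

**Proof of Lemma 1.** Let $\bar m_t$ be the average of the $m_t(b)$ under the weights (2.2), and put $f_t=b_t^TZ_t+\bar m_t$. Then $b_t$ is $\mathcal F_{t-1}$-measurable and $\bar m_t$ is $\mathcal G_t$-measurable. Choose $b^*\in\mathcal B$ with $|b^*-\beta_0|\le n^{-1/2}$. Apply (F1) with $D=3B$, and then (2.1) to the copy indexed by $b^*$. This gives
$$\sum_t(y_t-f_t)^2\le\sum_t\{y_t-b^{*T}Z_t-h_0(X_t)\}^2+R+18B^2\log|\mathcal B|+2K.$$
Take expectations. The cross terms with $\varepsilon_t$ vanish by (A1), so
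$$E\sum_t\{(b_t-\beta_0)^TZ_t+\bar m_t-h_0(X_t)\}^2\le R+CB^2\log n.$$
Given $\mathcal G_t$, the mean of the $t$th square is at least the conditional variance $(b_t-\beta_0)^TS_t(b_t-\beta_0)$. Conditioning on $\mathcal F_{t-1}$ and using (A3) completes the proof. $\square$

**Proof of Theorem 1.** Fix $j$ and omit it from the notation. Put
$$a_t^\pm=m_t^\pm-h_0(X_t),\qquad u_t=(\beta_0-b_t)^TZ_t,\qquad T=\sum_tw_t\{h_0(X_t)-m_t\}.$$
Then $T$ is the $j$th entry of $\Psi(\beta_0)-M$. The unclipped labels of the two copies are $h_0(X_t)+\varepsilon_t+u_t\pm w_t$. With $h=h_0$, inequality (2.1) therefore reads
$$\sum_t(a_t^\pm)^2-2\sum_ta_t^\pm(\varepsilon_t+u_t\pm w_t)\le R+K.$$
Since $a_t^\pm=m_t-h_0(X_t)\pm d_t/2$, we have
$$\mp2\sum_ta_t^\pm w_t=\pm2T-\sum_tw_td_t.$$
Using also $2a_t^\pm u_t\le\frac12(a_t^\pm)^2+2u_t^2$, we obtain, for both signs,
$$\pm2T+\frac12\sum_t(a_t^\pm)^2\le Q+2\sum_ta_t^\pm\varepsilon_t, \tag{6.3}$$
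where
$$Q=R+K+2\sum_tu_t^2+\Big|\sum_tw_td_t\Big|.$$
By Lemma 1 and (6.1), $EQ\le C\Lambda$.

The variables $a_t^\pm$ are bounded and $\mathcal G_t$-measurable, so the sums $\sum a_t^\pm\varepsilon_t$ are martingales. Add the two inequalities (6.3) and take expectations. The terms $\pm2T$ cancel, and
$$E\sum_t\{(a_t^+)^2+(a_t^-)^2\}\le C\Lambda. \tag{6.4}$$
It follows that $E|\sum a_t^\pm\varepsilon_t|\le C\Lambda^{1/2}\le C\Lambda$. From (6.3) we also have
$$2|T|\le Q+2\Big|\sum_ta_t^+\varepsilon_t\Big|+2\Big|\sum_ta_t^-\varepsilon_t\Big|.$$
This proves (2.5).

Now let $w_t$ denote the whole vector again. Since $\mu_t$ is $\mathcal G_t$-measurable, $E(w_tw_t^T|\mathcal G_t)\ge S_t$. The entries of $w_tw_t^T-E(w_tw_t^T|\mathcal G_t)$ and of $S_t-E(S_t|\mathcal F_{t-1})$ are bounded martingale differences. By Azuma's inequality, outside an event of probability $C\exp(-c\lambda^2n)\le C/n$,
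$$V\ge\sum_tS_t-\lambda nI,\qquad \sum_tS_t\ge(\kappa-\lambda)nI.$$
By enlarging $C$ we may suppose that $n$ is large. Then $V\ge(1-C\lambda)\sum S_t$. Since $J=V+\sum w_t\mu_t^T$, (6.2) gives, for every vector $x$,
$$x^TJx\ge(1-C\lambda)x^TVx\ge\tfrac12\kappa n|x|^2.$$
This yields the first part of (2.6). By the Cauchy–Schwarz inequality, $x^TJx\le|V^{1/2}x|\,|V^{-1/2}Jx|$. Hence $J^TV^{-1}J\ge(1-C\lambda)^2V$, and inversion yields the second part. Finally, $E|M|\le Cn^{1/2}$, so (2.7) follows from (2.5) and (2.6). $\square$

**Proof of Theorem 2.** (a) The expansion follows from Theorem 1. We have $\hat\varepsilon_t-\varepsilon_t=u_t-(a_{t1}^++a_{t1}^-)/2$, so Lemma 1 and (6.4) give $E\sum(\hat\varepsilon_t-\varepsilon_t)^2\le C\Lambda$. Let $\sigma_t^2=E(\varepsilon_t^2|\mathcal G_t,Z_t)$ and
$$\Gamma=\sum_tw_tw_t^T\big(\tfrac13\varepsilon_t^2+\tfrac23\sigma_t^2\big).$$
By the preceding bound and the fourth moment condition, both $\hat\Gamma$ and $\Gamma$ equal $\sum w_tw_t^T\varepsilon_t^2+o_P(n)$.

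We use the method of mixtures, as in [1]. For all real $x$, $\exp(x-x^2/6)\le1+x+x^2/3$; see [7]. Successive conditioning gives $E\exp(v^TM-v^T\Gamma v/2)\le1$ for every $v\in\mathbb R^q$. Integrating over $v\sim N(0,I/n)$ gives $Ee^{W/2}\le1$, where
$$W=M^T(nI+\Gamma)^{-1}M-\log\det(I+\Gamma/n).$$
Thus $P(W>x)\le e^{-x/2}$. Replacing $(M,\Gamma)$ by $(\Psi(\beta_0),\hat\Gamma)$ changes $W$ by $o_P(1)$, which proves the coverage. The bound on the diameter follows from (2.6) and $\hat\Gamma=O_P(n)$.

(b) Since $\mu_t-\pi_t=(Z_t-\pi_t)-w_t$, taking traces in (6.2) gives
$$\sum_t|\mu_t-\pi_t|^2\le\sum_t(\mu_t-\pi_t)^T(Z_t-\pi_t)+C\lambda n.$$
In expectation, $Z_t$ may be replaced by $\nu_t$ on the right. Therefore
$$E\sum_t|\mu_t-\pi_t|^2\le E\sum_t|\nu_t-\pi_t|^2+2C\lambda n=o(n).$$
As $w_t-\xi_t=\nu_t-\mu_t$, we get $E\sum|w_t-\xi_t|^2=o(n)$. Consequently,
$$M=\sum_t\xi_t\varepsilon_t+o_P(n^{1/2}),\qquad J=\sum_t S_t+o_P(n),\qquad \hat\Gamma=\sum_t\xi_t\xi_t^T\varepsilon_t^2+o_P(n).$$
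By (A3), $S\ge\kappa I$. The martingale central limit theorem [13, Theorem 3.2] completes the proof; its negligibility conditions follow from the bounded fourth moments. $\square$

**Proof of Theorem 3.** The laws in $\mathcal P_n(\mathcal H^+)$ satisfy (A1)–(A3) with $L=3$, $B_0=4$ and $\kappa=3/4$. For $n\ge225$, the upper bound in (3.1) follows from Lemma 6.2(i) and (2.7), after projecting $\hat\beta$ onto $[-1,1]$. For smaller $n$ it is trivial.

For the lower bound of order $n^{-1/2}$, fix the covariate and $h_0\in\mathcal H$, take fair coins $Z_t$, and let $y_t\in\{-2,2\}$. The laws with $\beta_0=0$ and $\beta_0=cn^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$, so the two-point bound applies. The term $\delta_{50n}$ comes from Lemma 6.3(i). This proves (3.1).

If $\mathrm{fat}(\delta)=\infty$ for some $\delta>0$, then $\mathcal E_n(\mathcal H^+)\ge c\delta$ for all $n$. Otherwise (F3) gives $\mathrm{Rad}_n/n\to0$.

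It remains to prove (3.2). If $\max(\rho,2)<r<\infty$, then $\mathrm{fat}(u)\le Cu^{-r}$ on $(0,1]$. With $\delta=n^{-1/r}$, (F3) gives
$$\mathcal E_n(\mathcal H^+)\le Cn^{-1/r}(\log n)^{1/2}.$$
If $\rho=\infty$, we use $\mathcal E_n\le1$ instead. This proves "$\le$" in (3.2). For $\rho\le2$, the reverse inequality follows from the term $n^{-1/2}$ in (3.1). If $2<r<\rho$, there are arbitrarily small $\delta$ with $\mathrm{fat}(\delta)\ge\delta^{-r}$. For $n=\lfloor\delta^{-r}/50\rfloor$, we then have $\mathcal E_n(\mathcal H^+)\ge c\delta\ge c'n^{-1/r}$. $\square$

**Proof of Theorem 4.** The upper bound in (a) follows from Lemma 6.2(ii) and (2.7). So does (b), on taking $B_0=\log n$ in the definition of $\Lambda$. The lower bound $cn^{-1/2}$ is obtained as in the preceding proof.

For the lower bound $cn^{-s}$, take $x_i=(i/n,0,\dots,0)^T$ and $\theta=(1,0,\dots,0)^T$. The piecewise linear link with values $\zeta_in^{-s}/2$ at the points $i/n$, extended by constants, is admissible. Lemma 6.3(ii) applies.

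For the lower bound $cp/n$ we use a mixture argument of the kind in [3,22]. Let $N$ be standard normal and put
$$\psi(v)=\min(|v|,1)-E\min(|N|,1),\qquad \tau=E\psi(N)^2,\qquad \delta^2=p/(20n).$$
The observations are i.i.d., with $X\sim N(0,I_p)$ and $y=2y'$, where $y'\in\{-1,1\}$. Relative to the law under which $X,Z,y'$ are independent and the signs are fair, consider the densities
$$f_\theta=\{1+\delta\psi(\theta^Tx)z\}\{1+\tfrac12\delta\psi(\theta^Tx)y'\},\qquad f_*=1+\tfrac12\delta^2\tau zy'.$$
The first is model (1.1) with $\beta_0=0$ and $g=\delta\psi$. The second has $\beta_0=\delta^2\tau$ and $g=0$. Both meet the conditions on $Z_t$ and $\varepsilon_t$ in Section 3.

For fixed $(z,y')$, the difference $f_\theta-f_*$ is an even function of $\theta^Tx$ with mean zero and modulus at most $2\delta$. Its Hermite expansion therefore starts at degree two. Since $f_*\ge7/8$ and $f_*$ does not depend on $x$, Mehler's formula gives
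$$\int\frac{f_\theta f_{\theta'}}{f_*}=1+\int\frac{(f_\theta-f_*)(f_{\theta'}-f_*)}{f_*}\le1+5\delta^2(\theta^T\theta')^2.$$
Let $\theta$ and $\theta'$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. Then $\theta^T\theta'$ is sub-Gaussian with variance proxy $1/p$. The $\chi^2$-divergence of the mixture of the $f_\theta^{\otimes n}$ from $f_*^{\otimes n}$ is thus at most
$$E\exp\{5n\delta^2(\theta^T\theta')^2\}-1\le(1-10n\delta^2/p)^{-1/2}-1=\sqrt2-1.$$
The total variation distance is therefore below $1/3$. Since $E|X|^4\le3n^2$, conditioning on $\max_t|X_t|\le n$ changes each law by at most $3/n$ in total variation. Hence $\mathcal E_n\ge c\delta^2\tau$ for $n\ge18$. For smaller $n$, the bound $cn^{-1/2}$ suffices. This proves (a).

For (c), universally consistent local averages exist [24], and they satisfy $|\pi_t|\le1$ and $E|\pi_t-\nu_t|^2\to0$. Theorem 2(b) gives the limit. At $g=0$, the paths $(\beta_0+ta,\,tk(\theta^Tx))$, with $k$ Lipschitz and constant on each side of $[-1,1]$, have scores $\{a^TZ+k(\theta^TX)\}\varepsilon/\sigma^2$. These scores form a cone. On the unit ball, the functions $k(\theta^Tx)$ include every $\cos(v^Tx)$ and $\sin(v^Tx)$, so their span is dense in $L^2(P_X)$. Hence the entries of $S^{-1}\{Z-E(Z|X)\}\varepsilon$ lie in the closed span of the cone. The covariance of this vector with the score above is $a$, so it is the efficient influence function. By [25, Theorem 25.20], its covariance $\sigma^2S^{-1}$ is a lower bound for the asymptotic covariance of every regular estimator. That part of the cited theorem does not require the cone to be convex.

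For (d), put
$$x_i(\zeta)=-\sum_{k<i}\zeta_k2^{-k},\qquad h_\zeta(x)=\mathrm{sign}\Big(x+\sum_{k\le n}\zeta_k2^{-k}\Big).$$
Then $h_\zeta(x_i(\zeta))=\zeta_i$, and Lemma 6.3(ii) applies with $\delta=1$. $\square$

### 6.2. Proofs of Lemmas 6.1–6.3

**Proof of Lemma 6.1.** Update (2.3) replaces $A_j(c_t)$ by a convex combination of itself and $Z_{tj}$. Hence $|A_j(c)|\le1$ at all times, and $|w_{tj}|\le2$. Since $|d_{tj}|\le2B\le2n$, each $\bar d_{tj}$ takes at most $C(\log n)^2$ values, all bounded by $4B$. Each coordinate of $\bar\pi_t$ takes at most $C\log n$ values. So there are at most $C(\log n)^{3q}$ cells.

Let $D_t$ be the diagonal matrix with entries $\omega(d_{tj})$, so that $\|D_t-I\|\le\lambda$. Let $A^*(c)$ be the final value of $A(c)$. Summing (2.3) gives
$$\sum_{t:c_t=c}D_tw_t=A^*(c)/\lambda. \tag{6.5}$$
We have $|d_{tj}-\omega(d_{tj})\bar d_{tj}|\le1/n$, and $\bar d_{tj}$ is constant on each cell. Thus (6.1) follows from (6.5). Similarly,
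$$\sum_tw_t\pi_t^T=\sum_tD_tw_t\bar\pi_t^T+O(\lambda n)=O\{(\log n)^{3q+1}+\lambda n\}=O(\lambda n).$$
At time $t$, the matrix $\sum_cA(c)A(c)^T$ changes by
$$(\mu_t+\lambda D_tw_t)(\mu_t+\lambda D_tw_t)^T-\mu_t\mu_t^T=\lambda(w_t\mu_t^T+\mu_tw_t^T)+O(\lambda^2).$$
Its final value is $O\{(\log n)^{3q}\}$. Summing over $t$ and dividing by $\lambda$ completes the proof of (6.2). $\square$

**Proof of Lemma 6.2.** (i) This is the relaxation argument of [20]. Here $x$ denotes the pair of covariates, and $f$ ranges over $\mathcal H^+$. For inputs $x_1,\dots,x_t$ and numbers $k_1,\dots,k_t\in[-1,1]$, let
$$\Phi_t=\sup_{x'}E\sup_f\Big\{\sum_{i\le t}k_if(x_i)+\sum_{i\le n-t}\zeta_if(x_i'(\zeta))\Big\},$$
where $x'$ ranges over trees of depth $n-t$. The inner supremum can be taken over a countable class, so $\Phi_t$ is upper semianalytic and hence universally measurable.

After seeing $x_t$, regard $\Phi_t$ as a function $\varphi$ of $k_t$. It is convex and 3-Lipschitz. Predict $m_t=\{\varphi(1)-\varphi(-1)\}/2\in[-3,3]$, and on receiving $\ell_t$ set $k_t=(\ell_t-m_t)/(B+3)$. Then
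$$\varphi(k_t)-k_tm_t\le\tfrac12\{\varphi(1)+\varphi(-1)\}\le\Phi_{t-1}.$$
The first inequality is convexity. The second follows by joining two trees at the root $x_t$. Summing over $t$,
$$\sup_f\sum_tk_t\{f(x_t)-m_t\}\le\Phi_0\le\mathrm{Rad}_n(\mathcal H)+2n^{1/2}.$$
The claim follows from $(\ell-m)^2-(\ell-f)^2\le2(\ell-m)(f-m)$.

(ii) We have $|g(\theta^Tx)-g(\theta'^Tx)|\le(n|\theta-\theta'|)^s$. Together with the entropy of a Hölder ball, this shows that $\mathcal H_{s,p}$ has sup-norm entropy at most $C_s\{u^{-1/s}+p\log(n/u)\}$ for $0<u\le1$. A minimal $n^{-s}$-net of $\mathcal H_{s,p}$ therefore satisfies
$$\log N(u)\le C_s\{\max(u,n^{-s})^{-1/s}+p\log n\}.$$
Apply (F2) to this net with $\gamma=n^{-s/(2s+1)}$. Passing from the net to the whole class adds at most $4Bn^{1-s}$ to the regret, and clipping the predictions to $[-B,B]$ cannot increase it. Since $n^{1/2}\gamma(p\log n)^{1/2}\le n\gamma^2+p\log n$, the regret is at most
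$$C_sB^2\Big\{p\log n+n^{1/(2s+1)}+n^{1-s}+n^{1/2}\int_0^\gamma\max(u,n^{-s})^{-1/(2s)}\,du\Big\}.$$
Each of the last three terms is $O\{\phi_s(n)\}$. $\square$

**Proof of Lemma 6.3.** The conditions defining $\mathcal P_n$ are preserved when the filtration is reduced to that of the data, so we may verify them in a larger filtration.

We begin with (ii). Draw $\zeta$ uniformly and set $X_t=x_t(\zeta)$. Given $\zeta$ and the past, draw $Z_t\in\{-1,1\}$ with mean $\zeta_t/2$ and, independently, $y_t\in\{-2,2\}$ with mean $\delta\zeta_t$. For each fixed $\zeta$, this law belongs to $\mathcal P_n(\mathcal H)$ with $\beta_0=0$ and $h_0=h_\zeta$.

Under the mixture over $\zeta$, the sign $\zeta_t$ is independent of $X_t$ and the earlier observations. Hence $Z_t$ is a fair coin, and
$$E(y_t|\text{past},X_t,Z_t)=\delta Z_t/2.$$
The mixture is therefore itself a member of $\mathcal P_n(\mathcal H)$, with $\beta_0=\delta/2$ and $h_0=0$. Since $|\tilde\beta|+|\tilde\beta-\delta/2|\ge\delta/2$, part (ii) follows.

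In (i), the responses may reveal information about later signs, so some levels of the tree must be skipped. Fix $h_*\in\mathcal H$, and put $D=50n$ and $\Delta=\delta/8\le1/4$. Draw $\zeta$ uniformly from $\{-1,1\}^D$ and move down the tree. On reaching level $i$, let the record $\mathcal R$ consist of $\zeta_1,\dots,\zeta_{i-1}$ and all observations made so far. Write
$$H=h_\zeta(x_i(\zeta)),\qquad \bar\zeta=E(\zeta_i|\mathcal R).$$
Call the level *balanced* if $|\bar\zeta|\le1/2$. At a balanced level, shattering gives
$$\mathrm{Cov}(H,\zeta_i|\mathcal R)=\frac{1-\bar\zeta^2}2\{E(H|\mathcal R,\zeta_i=1)-E(H|\mathcal R,\zeta_i=-1)\}\ge\frac{3\delta}8.$$
Thus $\eta=\Delta/\mathrm{Cov}(H,\zeta_i|\mathcal R)$ lies in $(0,1/3]$.

If the level is balanced and fewer than $n$ observations have been made, make the next observation as follows. Set
$$X_t=x_i(\zeta),\qquad U_t=E(H|\mathcal R)-h_*(X_t)\in[-2,2].$$
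Given $(\zeta,\mathcal R)$, draw $Z_t\in\{-1,1\}$ with mean $\eta(\zeta_i-\bar\zeta)\in[-1/2,1/2]$ and, independently, $y_t\in\{-2,2\}$ with mean $H$. Whether or not an observation was made, add $\zeta_i$ to the record and pass to level $i+1$.

For fixed $\zeta$, these observations obey the model with $(\beta_0,\gamma,h)=(0,0,h_\zeta)$. Under the mixture, $E(Z_t|\mathcal R)=0$ and $E(HZ_t|\mathcal R)=\Delta$. Since $Z_t$ is binary,
$$E(y_t|\mathcal R,Z_t)=E(H|\mathcal R)+\Delta Z_t=\Delta Z_t+U_t+h_*(X_t).$$
So under the mixture the same observations obey the model with $(\beta_0,\gamma,h)=(\Delta,1,h_*)$.

If the tree ends before $n$ observations have been made, complete the sample at a fixed point of $\mathcal X$, with $U_t=0$, fair coins $Z_t$ and responses in $\{-2,2\}$. Doing this under the first model gives laws $P_\zeta\in\mathcal P_n(\mathcal H^+)$ with $\beta_0=0$. Doing it under the second gives a law $P_*\in\mathcal P_n(\mathcal H^+)$ with $\beta_0=\Delta$. The total variation distance between $P_*$ and the mixture of the $P_\zeta$ is at most the probability that the tree ends early. That event requires $N>49n$, where $N$ is the number of unbalanced levels.

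The final record determines $\zeta$. It is generated by revealing, one at a time, the $D$ signs and at most $2n$ other binary variables. At an unbalanced level, the conditional entropy of the sign is at most that of a Bernoulli$(1/4)$ variable, which is less than $\log2-1/8$. The chain rule for entropy gives
$$D\log2\le(D+2n)\log2-EN/8.$$
Hence $EN\le12n$ and $P(N>49n)<1/4$. The two-point bound now yields
$$\mathcal E_n(\mathcal H^+)\ge\frac\Delta2\Big(1-\frac14\Big)=\frac{3\delta}{64}.\qquad\square$$
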